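\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{The Price of Cooperation in a Three-User Interference Channel over a Prime Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the three-user interference channel over $\F_q$, $q$ an odd prime, with which Shirani and Pradhan showed that quasi linear codes outperform linear codes. Let $C_1\le C_2\le C_3$ be the capacities of the three links, and let user 1 transmit at rate $C_1$. Linear codes leave $R_2+R_3$ a distance $C_1$ below $C_3$. We prove that the least distance attainable by any code is $C_14^{-C_2/C_1}$, up to absolute constant factors, provided that $C_1$ is at least one bit and at least the entropy of the noise on the third link. We then allow an arbitrary nonzero cross gain. When the third link is noiseless, we determine the gap between the capacity region and perfect alignment up to a factor $O(k^4)$, uniformly in the field and the gain, where $k\ge1$ is the ratio of the rates of users 1 and 2. The gap is governed by the representations of the gain as a fraction modulo $q$. The converses follow from a new entropy inequality for sums of dilates, which remains effective when the summands have very different entropies.
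\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nterference} alignment lets two transmitters occupy little more space at a third receiver than one of them would occupy alone \cite{CJ}. Over a finite field, this is usually arranged by drawing both codebooks from one linear code \cite{PSP}. A difficulty arises when another receiver has to separate the same two signals, since a common linear code aligns them at every receiver.

Shirani and Pradhan isolated this conflict in a three-user example \cite[Example 2]{SP}. Decoder 2 must separate $X_1$ from $X_2$ after seeing $X_1+X_2$, while decoder 3 suffers the interference $2X_1+X_2$. They fix the rate of user 1 at its capacity $C_1$ and ask for the largest value of $R_2+R_3$. They show that the linear scheme of \cite{PSP} does not exceed $C_3-C_1$, and that their nested quasi linear codes (NQLCs) do strictly better. The trivial upper bound is $C_3$. They leave open how much of the interval between these two values can be recovered.

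The closest converses concern the real Gaussian version of the channel. Etkin and Ordentlich used sumset inequalities to show that rational gains cost degrees of freedom \cite{EO}. Wu, Shamai and Verd\'u related this cost to the logarithm of the height of the gain \cite{WSV}; see also \cite{SB}. Their tool, an entropy version of Bukh's theorem on sums of dilates \cite{Bukh}, has the form
\begin{equation}\label{eq:old}
H(aU+bV)-H(U+V)\le O(\log 2|ab|)\,\bigl(2H(U+V)-H(U)-H(V)\bigr)
\end{equation}
for independent $U,V$. A similar inequality appears in \cite[(1.2)]{GGMT}. Inequality \eqref{eq:old} is suited to users with nearly equal rates. It is void once $H(U)\ge 2H(V)$, because its left side is at most $H(V)$. Over finite fields, alignment has also been studied through subfield structure \cite{KJ}. Sun has recently obtained converses that depend on the gain for a related source coding problem \cite{Sun}. To our knowledge, none of these works determines the tradeoff when the rates are far apart.

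In this paper we show that the unavoidable loss in the example is of order $C_14^{-C_2/C_1}$, provided that $C_1\ge1$ bit and that the noise on the third link has entropy at most $C_1$ (Theorem \ref{thm:ex}). The loss is thus exponentially smaller than that of linear codes, and it is never zero. It is attained by NQLCs with suitably shaped inputs, so no other code of any blocklength improves on this family by more than a constant factor in the loss. For every nonzero gain, with a noiseless third link, we find the corresponding loss at all rate pairs up to a factor polynomial in the ratio of the rates (Theorem \ref{thm:gen}). The main new ingredient is a replacement for \eqref{eq:old} (Theorem \ref{thm:ent}). Our absolute constants are large, and we have not tried to optimize them.

Section \ref{sec:not} defines the channel and collects the entropy inequalities that we use. Section \ref{sec:conv} treats the example and proves its converse. Section \ref{sec:code} gives the matching codes. Section \ref{sec:gen} bounds the capacity region for arbitrary gains, and Section \ref{sec:end} concludes. The longer proofs are in the appendices.

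\section{Problem Statement and Notation}\label{sec:not}

Logarithms are to base 2, $q$ is an odd prime, and all random variables have finite support. Integers act on $\F_q$ by reduction modulo $q$. For $\lambda\in\F_q\setminus\{0\}$ we consider the memoryless channel over $\F_q$
\begin{equation}\label{eq:ch}
Y_1=X_1+N_1+N_2+N_3,\qquad Y_2=X_1+X_2+N_2+N_3,\qquad Y_3=\lambda X_1+X_2+X_3+N_3,
\end{equation}
where $N_1,N_2,N_3$ are independent. Example 2 of \cite{SP} is the case $\lambda=2$. The link capacities are
\[
C_1=\log q-H(N_1+N_2+N_3),\qquad C_2=\log q-H(N_2+N_3),\qquad C_3=\log q-H(N_3).
\]
A rate triple is achievable if it is approached by codes whose blocklength $n$ tends to infinity and whose average error probability tends to zero. Achievable triples satisfy $R_1\le C_1$ and $R_1+R_2\le C_2$ \cite[Lemma 2]{SP}. Conversely, users 1 and 2 can achieve any such pair with uniform random codebooks. It remains to find the rate left for user 3.

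\begin{Definition}
A pair $(R_1,R_2)$ is admissible if $0<R_1\le C_1$ and $0<R_2\le C_2-R_1$. Its \emph{price} is
\[
\Delta(R_1,R_2)=C_3-\max(R_1,R_2)-\max\{R_3:(R_1,R_2,R_3)\text{ is achievable}\}.
\]
\end{Definition}

Price zero corresponds to perfect alignment, where the two interferers together cost user 3 only the larger of their rates.

\begin{Definition}
For random vectors $A,B$ over $\F_q$, let
\[
J(A;B)=H(A+B)-H(B)=I(A;A+B),
\]
computed with $A$ and $B$ independent. Thus $J$ depends only on the two distributions. We write $A^{\otimes t}$ for a sum of $t$ independent copies of $A$.
\end{Definition}

Summands written as separate terms are independent, and a prime denotes an independent copy unless the context says otherwise. In contrast, $cA$ is the multiple of a single copy. The following rules are forms of the Kaimanovich--Vershik and Ruzsa inequalities \cite{KV,Ruzsa,Tao}.

\begin{Lemma}\label{lem:rules}
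For independent $A,B,W$ and integers $c,c'$,
\begin{align}
&J(A;B+W)\le J(A;B)\le J(A+W;B)\le J(A;B)+J(W;B),\tag{J1}\\
&J(cA;cB)\le J(A;B),\ \text{with equality if }c\not\equiv0 \pmod q,\tag{J2}\\
&J((c+c')A;B+W)\le J(cA;B)+J(c'A;W),\tag{J3}\\
&J((c\pm c')A;B)\le J(cA;B)+J(W;B)+J(c'A;W).\tag{J4}
\end{align}
In particular, we have the triangle inequality $J(\pm A;B)\le J(W;B)+J(A;W)$.
\end{Lemma}
\begin{IEEEproof}
Rule (J1) follows from data processing and the identity $J(A+W;B)=J(A;B)+J(W;A+B)$. Rule (J2) is immediate. For (J3), the variables $cA+B$ and $c'A+W$ are independent given $A$. Together they therefore carry at most $J(cA;B)+J(c'A;W)$ bits about $A$, and so does their sum.

For the plus sign in (J4), use $H(B+(c+c')A)\le H(B+W+(c+c')A)$ and (J3). For the minus sign, put $P=B+cA+W$ and $Q=W+c'A$, with the same $A$ and $W$ in both. Each of the pairs $(A,B)$ and $(P,Q)$ determines $P-Q=B+(c-c')A$, and together they determine $(A,B,W)$. Submodularity gives $H(P-Q)\le H(P)+H(Q)-H(W)$. Now bound $H(P)$ by (J1).
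\end{IEEEproof}

\section{The Tradeoff for Arbitrary Codes}\label{sec:conv}

\subsection{The Example}

We begin with the question asked in \cite{SP}. Take $\lambda=2$, and define
\[
\Gamma=C_3-\max\{R_2+R_3:(C_1,R_2,R_3)\text{ is achievable}\}.
\]

\begin{thm}\label{thm:ex}
Let $\lambda=2$ and $C_1>0$. For every odd prime $q$ and all noise distributions,
\begin{equation}\label{eq:exlow}
\Gamma\ge 2^{-92}\,C_1\,4^{-(C_2+H(N_3))/C_1}.
\end{equation}
If $C_2\le C_1\log q$, which holds whenever $C_1\ge1$, then
\begin{equation}\label{eq:exup}
\Gamma\le 2^{17}\,C_1\,4^{-C_2/C_1}.
\end{equation}
Hence $\Gamma=\Theta(C_14^{-C_2/C_1})$, with absolute implied constants, whenever $C_1\ge\max(1,H(N_3))$.
\end{thm}

We prove \eqref{eq:exlow} in this section and \eqref{eq:exup} in the next. The first step, valid for every $\lambda$, turns a code into a pair of random vectors.

\begin{Lemma}\label{lem:red}
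Let $(R_1,R_2,R_3)$ be achievable. Along a sequence $n\to\infty$, there are independent $U,V$ on $\F_q^n$ with
\[
H(U)=n(R_2+H(N_3))+o(n),\qquad J(\lambda^{-1}V;U)=nR_1+o(n),\qquad J(V;U)\le n(C_3-R_2-R_3)+o(n).
\]
If $N_3=0$, the same holds with $R_1$ and $R_2$ exchanged and $\lambda^{-1}$ replaced by $\lambda$.
\end{Lemma}
\begin{IEEEproof}
By keeping suitable subsets of the messages, we may assume that the rates of the codes tend to $R_i$. Let $\mathbf X_i$ be the codeword of a uniform message. We use the degradedness argument of \cite[Lemma 2]{SP}. An observer of $\mathbf X_1+\mathbf X_2+\mathbf N_3$ can add a copy of $\mathbf N_2$ and run decoder 2. It can then subtract $\mathbf X_2$, add a copy of $\mathbf N_1$, and run decoder 1. By Fano's inequality,
\[
H(\mathbf X_1+\mathbf X_2+\mathbf N_3)=n(R_1+R_2+H(N_3))+o(n).
\]
Subadditivity then forces $H(\mathbf X_2+\mathbf N_3)=n(R_2+H(N_3))+o(n)$. Take $U=\mathbf X_2+\mathbf N_3$ and $V=\lambda\mathbf X_1$. The first two assertions follow. Fano's inequality at decoder 3 gives $nR_3\le n\log q-H(U+V)+o(n)$, which is the third. If $N_3=0$, we may instead take $U=\lambda\mathbf X_1$ and $V=\mathbf X_2$.
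\end{IEEEproof}

\subsection{An Inequality for Unbalanced Sums of Dilates}

The converse now asks how small $J(V;U)$ can be when another linear combination of $U$ and $V$ reveals $V$. The next theorem answers this by treating the two differences $H(U)-H(V)$ and $H(U+V)-H(U)$ separately.

\begin{thm}\label{thm:ent}
Let $U,V$ be independent random vectors over $\F_q$. Suppose that $d>0$ and $\rho\ge1$ satisfy
\begin{equation}\label{eq:hyp}
H(U)-H(V)\le d\log\rho,\qquad H(U+V)-H(U)\le 2^{-84}\,d/\rho^2 .
\end{equation}
Then, for all integers $a,b$ with $a\not\equiv0\pmod q$,
\begin{equation}\label{eq:ent}
H(aU+bV)-H(U)\le 2d\log\Bigl(\sqrt{|a|}+\sqrt{|b|/\rho}\Bigr).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:ent}.
\end{IEEEproof}

\begin{Remark}
The parameter $d$ acts as a dimension. For isotropic Gaussian vectors in $\mathbb R^d$ with standard deviations $\rho$ and $1$, the three differences in \eqref{eq:hyp} and \eqref{eq:ent}, taken in differential entropy, are
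\[
d\log\rho,\qquad \tfrac d2\log(1+\rho^{-2}),\qquad \tfrac d2\log(a^2+b^2/\rho^2).
\]
The coefficient of $d\log|a|$ in \eqref{eq:ent} is therefore the Gaussian one. This exact coefficient and the power $\rho^2$ together produce the base $4$ in Theorem \ref{thm:ex}. The proof uses only that the field has characteristic different from $2$.
\end{Remark}

We use the theorem in the following form.

\begin{Lemma}\label{lem:low}
Let $r>0$ and $k,\tau\ge1$. Let $a,b$ be integers with $a\not\equiv0\pmod q$, $|a|\le\tau$ and $|b|\le\tau^k$. If $H(U)\le kr$ and $J(bV;aU)\ge r$, then
\[
J(V;U)\ge 2^{-93}k^{-4}\,\frac{r\,\tau^{-2(k-1)}}{1+\log\tau}.
\]
The factor $k^{-4}$ may be omitted if $\tau\ge2$ and $|b|\le\tau$.
\end{Lemma}
\begin{IEEEproof}
Put $d=r/(\log\tau+1/k)$ and $\rho=\kappa\tau^{k-1}$. Here $\kappa=9k^2$ in general, and $\kappa=21$ when $\tau\ge2$ and $|b|\le\tau$. In both cases $|b|/(\tau\rho)\le1/(9k^2)$; in the second we use $9k^22^{1-k}\le21$. Since $H(V)\ge J(bV;aU)\ge r$,
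\[
H(U)-H(V)\le(k-1)r\le d\bigl((k-1)\log\tau+1\bigr)\le d\log\rho .
\]
The right side of \eqref{eq:ent} is at most $d\log\tau+2d\log(1+\frac1{3k})<r$, so \eqref{eq:ent} fails. The second condition in \eqref{eq:hyp} must therefore fail, and $J(V;U)>2^{-84}d/\rho^2$. Finally, $d\ge r/(1+\log\tau)$, and $81$ and $441$ are both less than $2^9$.
\end{IEEEproof}

The bound is continuous in $r$ and $k$. Terms $o(n)$ in the hypotheses can thus be absorbed by decreasing $r$ and increasing $k$ slightly, and we do so without further comment.

\begin{IEEEproof}[Proof of \eqref{eq:exlow}]
Let $(C_1,R_2,R_3)$ be achievable, and take $U,V$ from Lemma \ref{lem:red}. Then $J(V;2U)=nC_1+o(n)$. Apply Lemma \ref{lem:low} with $a=\tau=2$, $b=1$, $r=nC_1$ and $k=(C_2+H(N_3))/C_1$. It gives $C_3-R_2-R_3\ge2^{-94}C_14^{-(k-1)}$.
\end{IEEEproof}

\section{A Matching Code Construction}\label{sec:code}

Fix $\lambda$ and an admissible pair, and write
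\[
r=\min(R_1,R_2),\qquad k=\max(R_1,R_2)/r .
\]
The user of rate $r$ is called weak and the other strong; user 1 is weak in case of a tie. Put $\mu=\lambda^{-1}$ if user 1 is weak, and $\mu=\lambda$ otherwise. If the strong and weak signals reach decoder 3 as $U+V$, then they reach decoder 2 as a nonzero multiple of $U+\mu V$.

The next lemma is the NQLC scheme of \cite[Appendix B]{SP}, with one additional linear block for the strong user.

\begin{Lemma}\label{lem:nqlc}
Let $U,V$ be independent on $\F_q$, with $L=J(\mu V;U)>0$ and $H(U)\le kL$. Then $\Delta(R_1,R_2)\le rJ(V;U)/L$.
\end{Lemma}
\begin{IEEEproof}
See Appendix \ref{app:nqlc}.
\end{IEEEproof}

We let $V$ range over a short interval of integers and $U$ over a long one. Digit sets of this kind are used in \cite{EO,WSV}. The intervals are made as long as unique decodability at decoder 2 allows, which is measured by the following quantity.

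\begin{Definition}\label{def:h}
For $R_1,R_2>0$, the weighted height of $\lambda$ is
\[
h=\min\ \max\Bigl(\frac{\log|a_1|}{R_1},\frac{\log|a_2|}{R_2}\Bigr),
\]
where the minimum is over integers with $a_1\equiv\lambda a_2\not\equiv0\pmod q$. We set
\[
\Phi(R_1,R_2)=\frac{r}{1+hr}\,2^{-2h|R_1-R_2|}.
\]
\end{Definition}

With $\tau=2^{hr}$, this reads $\Phi=r\tau^{-2(k-1)}/(1+\log\tau)$. The two intervals will have lengths about $\tau$ and $\tau^k$. A uniform $U$ would give $J(V;U)$ of the order of the ratio of these lengths. Tapering the distribution of $U$ at both ends gives the square of the ratio.

\begin{Lemma}\label{lem:up}
For every nonzero $\lambda$, all noise distributions and every admissible pair, $\Delta\le2^{12}\Phi$.
\end{Lemma}
\begin{IEEEproof}
See Appendix \ref{app:up}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:exup}]
The triple $(C_1,0,C_3-C_1)$ is achievable with uniform random codebooks, decoder 3 decoding both messages. Thus $\Gamma\le C_1$, which suffices if $C_2<3C_1$.

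Otherwise take $R_1=C_1$ and $R_2=C_2-2C_1\ge R_1$. Then $2^k=2^{C_2/C_1-2}\le q/4\le(q-1)/2$. In Definition \ref{def:h}, every pair has either $|a_1|\ge2$ or $|a_2|\ge(q-1)/2$, so $h\ge1/C_1$. The pair $(2,1)$ gives equality. Hence $\Phi=32\,C_14^{-C_2/C_1}$, and $\Gamma\le\Delta\le2^{12}\Phi$.
\end{IEEEproof}

\section{The Capacity Region for Arbitrary Gains}\label{sec:gen}

The same two arguments apply to every channel of the form \eqref{eq:ch}.

\begin{thm}\label{thm:gen}
Let $q$ be an odd prime, $\lambda\in\F_q\setminus\{0\}$, and $(R_1,R_2)$ admissible. If $N_3=0$, then for all distributions of $N_1$ and $N_2$,
\begin{equation}\label{eq:gen}
2^{-93}k^{-4}\,\Phi(R_1,R_2)\ \le\ \Delta(R_1,R_2)\ \le\ 2^{12}\,\Phi(R_1,R_2).
\end{equation}
For arbitrary $N_3$ the upper bound still holds. If $R_1\le R_2$, so does the lower bound, with $k$ and $\Phi$ evaluated at $(R_1,R_2+H(N_3))$.
\end{thm}
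\begin{IEEEproof}
The upper bound is Lemma \ref{lem:up}. For the lower bound, let $N_3=0$, let $(a_1,a_2)$ attain $h$, and put $\tau=2^{hr}$. Let $(a,b)=(a_1,a_2)$ if user 1 is weak, and $(a,b)=(a_2,a_1)$ otherwise. Then $|a|\le\tau$, $|b|\le\tau^k$ and $b\equiv\mu a\not\equiv0$. Lemma \ref{lem:red}, applied with the largest achievable $R_3$, gives $U,V$ with
\[
H(U)=nkr+o(n),\qquad J(bV;aU)=nr+o(n),\qquad J(V;U)\le n\Delta+o(n).
\]
Now apply Lemma \ref{lem:low}. For general $N_3$ and $R_1\le R_2$, the only change is that $R_2+H(N_3)$ takes the place of $R_2$ in $H(U)$.
\end{IEEEproof}

\begin{Remark}
By the last sentence of Lemma \ref{lem:low}, the factor $k^{-4}$ can be omitted if $R_1\le R_2$ and $h$ is attained at a pair with $|a_1|\ge\max(2,|a_2|)$. For example, if $\lambda=2$, $N_3=0$ and $2\le2^{R_2/R_1}\le(q-1)/2$, then $\Delta=\Theta(R_14^{-R_2/R_1})$.
\end{Remark}

\begin{Remark}
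When $R_1=R_2$, the price in \eqref{eq:gen} is of order $r/(1+hr)$, and $hr$ is the logarithm of the ordinary height of $\lambda$ modulo $q$. This case is the finite-field counterpart of the estimate in \cite{WSV}. The new content of Theorem \ref{thm:gen} is the factor $2^{-2h|R_1-R_2|}$, with the exact constant in its exponent.
\end{Remark}

Some dependence on $k$ in \eqref{eq:gen} is necessary. Taking $a=1$ and $|b|<q/2$ in the definition of $h$ shows that $\tau^k<q/2$. For a fixed field, $\Phi/r$ is therefore bounded away from zero. However, $\Delta/r$ tends to zero as $k$ grows.

\begin{Lemma}\label{lem:fixed}
Let $\lambda\notin\{0,1\}$, and let $(R_1,R_2)$ be admissible with $k\ge4$. Then
\[
\frac{\Delta}{r}\le\frac{3+\log\log k}{\log k-1}.
\]
If $N_3=0$, then also $\Delta/r\ge1/(2q^2k)$.
\end{Lemma}
\begin{IEEEproof}
See Appendix \ref{app:fixed}.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

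We measured what it costs to align two signals at one receiver while keeping them separable at another. In the example of \cite{SP}, the cost is $\Theta(C_14^{-C_2/C_1})$ when $C_1\ge\max(1,H(N_3))$, and quasi linear codes attain this order. For arbitrary gains and $N_3=0$, the cost is given by the weighted height of the gain, up to a factor $O(k^4)$. Two questions are not settled here. One is the effect of a noise $N_3$ whose entropy is much larger than the rate of the weak user. The other is the order of $\Delta/r$ for a fixed field as $k\to\infty$, where Lemma \ref{lem:fixed} leaves a gap.

\appendices

\section{Proof of Theorem \ref{thm:ent}}\label{app:ent}

For a random vector $Z$ and an integer $p\ge0$, write
\[
Z_p=Z^{\otimes4^p},\qquad g_Z(p)=H(Z_p)-H(Z).
\]
The function $g_Z$ is nonnegative and nondecreasing. The proof compares dilates of $Z$ with the sums $Z_p$. Passing through an iterated sum in an unbalanced sumset problem is an idea of Gyarmati, Hennecart and Ruzsa \cite{GHR}. Expanding the coefficients in digits follows \cite{Bukh,WSV}.

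\subsection{Three Estimates}

The first claim says that about $c^2$ independent copies of $Z$ hide the dilate $cZ$.

\begin{Claim}\label{cl:abs}
For integers $p,e\ge0$ and $0\le c\le2^p$,
\[
J(cZ;Z_{p+e+1})\le2^{1-e}\,\frac{g_Z(p+e+1)}{p+1}.
\]
\end{Claim}
\begin{IEEEproof}
Let $\alpha_l=H(Z^{\otimes2^l})-H(Z^{\otimes2^{l-1}})$ for $l\ge1$. By (J1), the increments $J(Z;Z^{\otimes t})$ are nonincreasing in $t$. Hence $J(Z;Z^{\otimes2^l})\le2^{1-l}\alpha_l$. Let $x,y\ge0$ and $0\le c'\le2^x$ be integers. Write $c'$ as a sum of $2^x$ zeros and ones, and apply (J3) and then (J1):
\begin{equation}\label{eq:one}
J\bigl(c'Z^{\otimes2^y};Z^{\otimes2^{l+x}}\bigr)\le2^xJ\bigl(Z^{\otimes2^y};Z^{\otimes2^l}\bigr)\le2^{x+y+1-l}\alpha_l .
\end{equation}

Fix $s\in\{0,\dots,p\}$, and write $c=2^sc_1+c_0$ with $0\le c_0<2^s$ and $0\le c_1\le2^{p-s}$. Put $T=Z^{\otimes2^{2s+e+1}}$ and $W=c_1T+T'$. By (J3), (J2) and \eqref{eq:one} with $(x,y,l)=(s,0,s+e+1)$,
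\[
J(cZ;W)\le J(2^sZ;T)+J(c_0Z;T)\le2^{1-e}\alpha_{s+e+1}.
\]
By (J1) and \eqref{eq:one} with $(x,y,l)=(p-s,\,2s+e+1,\,p+s+2e+2)$,
\[
J(W;Z_{p+e+1})\le2^{1-e}\alpha_{p+s+2e+2}.
\]
The triangle inequality bounds $J(cZ;Z_{p+e+1})$ by the sum of these two quantities. As $s$ varies, the indices $s+e+1$ and $p+s+2e+2$ are all distinct and lie in $[1,2(p+e+1)]$. The sum of the $\alpha_l$ over this range is $g_Z(p+e+1)$. Averaging over $s$ proves the claim.
\end{IEEEproof}

\begin{Claim}\label{cl:small}
Let $\nu\ge1$ be an integer. Suppose that $J(Z;U)\le\theta4^{-\nu}$ and $g_Z(\nu)\le\theta\nu$. For each integer $1\le c\le2^{\nu-1}$, there is a $W$ with
\[
J(W;U)+J(cZ;W)\le18\,\theta\sqrt{c/2^\nu}.
\]
In particular, $J(\pm cZ;U)$ satisfies the same bound.
\end{Claim}
\begin{IEEEproof}
Put $p=\lceil\log c\rceil$, $f=\nu-1-p\ge0$, $e=\lceil2f/3\rceil\le f$, and $W=Z_{p+e+1}$. By (J1),
\[
J(W;U)\le4^{e-f}\theta\le3\cdot2^{-2f/3}\theta .
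\]
Since $\nu/(p+1)\le1+f$, Claim \ref{cl:abs} gives $J(cZ;W)\le2(1+f)2^{-2f/3}\theta$. It remains to note that $(2f+5)2^{-f/6}\le9$ for all $f\ge0$, and that $2^{-f}\le4c/2^\nu$.
\end{IEEEproof}

The third claim extends a growth bound on a finite range of scales to dilates of any size. It also records a saving when the growth is slower than the bound.

\begin{Claim}\label{cl:ext}
Let $y\ge0$ and $\beta\ge7$ be integers. Suppose that $g_Z(t)\le dt$ for $0\le t\le y$, and that $g_Z(y)\le d(y-\beta)$. For integers $p\ge0$, $|b|\le2^p$ and $1\le a\le2^p$ with $a\not\equiv0\pmod q$,
\[
J(bZ;aZ)\le d(p+7)-d(\beta-7)\Bigl\lfloor\frac p{y-1}\Bigr\rfloor .
\]
\end{Claim}
\begin{IEEEproof}
Since $g_Z\ge0$, we have $y\ge7$. Let $j=\lfloor p/(y-1)\rfloor$. Write $p=p_1+\dots+p_{j+1}$, with $p_1=\dots=p_j=y-1$ and $0\le p_{j+1}<y-1$. Claim \ref{cl:abs} with $e=0$ gives
\begin{equation}\label{eq:digit}
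J(cZ;Z_{p_l+1})\le2d\qquad(0\le c\le2^{p_l}).
\end{equation}
Define $F_{j+1}=Z_{p_{j+1}+1}$ and $F_l=Z_{p_l+1}+2^{p_l}F_{l+1}$ for $l\le j$. Each $F_{l+1}$ has a copy of $Z$ as an independent summand. By (J1) and \eqref{eq:digit},
\[
H(F_l)-H(F_{l+1})\le J(Z_{p_l+1};2^{p_l}Z)=g_Z(p_l+1)+J(2^{p_l}Z;Z_{p_l+1})\le g_Z(p_l+1)+2d .
\]
Hence $H(F_1)-H(Z)\le\sum_{l=1}^{j+1}(g_Z(p_l+1)+2d)$.

Every integer $0\le c\le2^p$ has an expansion $\sum_lc_l2^{p_1+\dots+p_{l-1}}$ with $0\le c_l\le2^{p_l}$. By (J3), (J2) and \eqref{eq:digit}, $J(cZ;F_1)\le2d(j+1)$. The triangle inequality now gives
\begin{align*}
J(bZ;aZ)&\le J(F_1;aZ)+J(|b|Z;F_1)\\
&=H(F_1)-H(Z)+J(aZ;F_1)+J(|b|Z;F_1)\\
&\le\sum_{l=1}^{j+1}\bigl(g_Z(p_l+1)+6d\bigr)\ \le\ jd(y-\beta+6)+d(p_{j+1}+7).
\end{align*}
This is the stated bound.
\end{IEEEproof}

\subsection{Choice of a Base Scale}

Assume \eqref{eq:hyp}. Negating both coefficients if necessary, we take $a\ge1$. Put $\nu=\lceil\log\rho\rceil+41$, so that $2^{41}\rho\le2^\nu<2^{42}\rho$. Then
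\[
H(U)-H(V)\le d(\nu-41),\qquad J(V;U)\le d4^{-\nu}.
\]
By (J1), $H(V_\nu)\le H(U+V_\nu)\le H(U)+d$. Hence $g_V(\nu)\le d(\nu-40)$.

Let $i$ be the largest integer in $[0,\nu]$ with $g_V(i)\ge di$. It exists because $g_V(0)=0$, and $i<\nu$. Put $Z=V_i$ and $K=\nu-i$. Since $g_Z(p)=g_V(i+p)-g_V(i)$, the choice of $i$ gives
\begin{gather}
g_Z(p)\le dp\quad(0\le p\le K),\qquad g_Z(K)\le d(K-40),\label{eq:b1}\\
H(U)-H(Z)\le d(K-41),\qquad J(Z;U)\le d4^{-K},\qquad g_V(i)\le g_V(i+1)\le d(i+1).\label{eq:b2}
\end{gather}
In particular, $K\ge40$. We will write $b=b_0\pm aw$ with $|b_0|<a$, and bound the contributions of $b_0$ and $w$ separately.

\subsection{The Remainder}

\begin{Claim}\label{cl:rem}
If $|b_0|<a$, then $J(b_0V;aU)\le d\log a$.
\end{Claim}
\begin{IEEEproof}
We may assume that $b_0\ne0$, so $a\ge2$. By (J1), it suffices to bound $L=J(b_0Z;aU)$. Suppose that $L>d\log a$. Put
\[
j=\Bigl\lfloor\frac{K-20}{\log a}\Bigr\rfloor,\qquad y=\lfloor K-20-j\log a\rfloor,
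\]
so that $0\le y<\log a$. Define $E_0=Z_y$ and $E_{l+1}=aE_l+b_0Z$, with a new copy of $Z$ at each step. We first show that
\begin{equation}\label{eq:hidden}
\sum_{l=0}^jJ(E_l;U)\le d .
\end{equation}
If $j=0$, this follows from $J(Z_y;U)\le4^{y-K}d$. Let $j\ge1$. Then $y<\log a\le K-y$, so $H(Z_K)-H(Z_y)\le dK\le2d(K-y)$. Claim \ref{cl:small} therefore applies to $Z_y$, with $K-y$ in place of $\nu$ and $\theta=2d$. Since $a^j\le2^{K-y-20}$, we obtain, for $0\le l\le j$ and $|c|\le a^l$,
\[
J(cZ;U)\le J(cZ_y;U)\le36\cdot2^{-10}\,2^{-(j-l)/2}\,d .
\]
The variable $E_l$ is the sum of $a^lZ_y$ and of independent terms $b_0a^{m-1}Z$ for $1\le m\le l$. Using (J1) and $\sum_{m\ge0}2^{-m/2}<3.5$, we get
\[
J(E_l;U)\le4.5\cdot36\cdot2^{-10}\,2^{-(j-l)/2}\,d .
\]
Summing over $l$ gives at most $567d/1024$, which proves \eqref{eq:hidden}.

Each step of the recursion adds nearly $L$ bits. Indeed, the triangle inequality through $aE_l$ gives
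\[
L\le J(aE_l;aU)+J(b_0Z;aE_l)=J(E_l;U)+H(E_{l+1})-H(E_l).
\]
Sum this over $0\le l<j$, and use $H(E_j)\le H(U)+J(E_j;U)$ and \eqref{eq:hidden}. The result is $jL\le H(U)-H(Z_y)+d$. By \eqref{eq:b2} and the definition of $y$,
\[
g_Z(y)\le d(K-40)-jL\le d(K-40-j\log a)\le d(y-19).
\]
So Claim \ref{cl:ext} applies with $\beta=19$ and $p=\lceil\log a\rceil\ge y$. It gives $J(b_0Z;aZ)\le d(p-5)\le d(\log a-4)$. Hence
\[
L\le J(aZ;aU)+J(b_0Z;aZ)\le d(\log a-3),
\]
a contradiction.
\end{IEEEproof}

\subsection{The Quotient}

\begin{Claim}\label{cl:quo}
For every integer $w\ge1$, there is a $W$ with
\[
J(W;U)+J(wV;W)\le2d\log\bigl(1+\sqrt{w/\rho}\bigr).
\]
\end{Claim}
\begin{IEEEproof}
First let $w\le2^{\nu-1}$, and put $z=\sqrt{w/2^{\nu-1}}\le1$. Claim \ref{cl:small}, applied to $V$ with $\theta=d$, gives a $W$ for which the left side is at most $18dz$. By concavity, the right side is at least $2d\log(1+2^{20}z)\ge40dz$.

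Now let $w>2^{\nu-1}$, and put $c_1=2^{\max(i-1,0)}$. We have
\begin{equation}\label{eq:lowdig}
J(cV;Z)\le4d\qquad(0\le c\le c_1).
\end{equation}
For $i\ge1$, this follows from Claim \ref{cl:abs} and \eqref{eq:b2}. For $i=0$, it follows from $J(V;V)\le g_V(1)\le d$. Also, by \eqref{eq:b1}, \eqref{eq:b2} and Claim \ref{cl:abs},
\begin{equation}\label{eq:highdig}
J(Z_K;U)+J(cZ;Z_K)\le3d\qquad(0\le c\le2^{K-1}).
\end{equation}
Write $w=c_1w_1+s_1$ and $w_1=2^{K-1}w_2+s_2$, where $0\le s_1<c_1$ and $0\le s_2<2^{K-1}$. Then $1\le w_2\le w/2^{\nu-2}$.

Take $W=w_1Z+Z'$. By (J3), (J2) and \eqref{eq:lowdig}, $J(wV;W)\le8d$. Furthermore,
\begin{align*}
J(W;U)&\le d+J(w_1Z;U)&&\text{by (J1)},\\
&\le4d+J(2^{K-1}w_2Z;U)&&\text{by (J4) and \eqref{eq:highdig}},\\
&\le4d+J(2^{K-1}Z;U)+J(w_2Z;Z)&&\text{by the triangle inequality and (J2)},\\
&\le7d+d(\log w_2+8)&&\text{by \eqref{eq:highdig} and Claim \ref{cl:ext} with $y=K$, $\beta=40$}.
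\end{align*}
The total is at most $d(\log w_2+23)\le d(\log w-\nu+25)\le d\log(w/\rho)$.
\end{IEEEproof}

To finish, write $b=b_0\pm aw$ with $|b_0|<a$ and $0\le w\le|b|/a$. If $w=0$, Claim \ref{cl:rem} gives \eqref{eq:ent}. Otherwise take $W$ from Claim \ref{cl:quo}, and apply (J4) with the intermediate variable $aW$:
\[
J(bV;aU)\le J(b_0V;aU)+J(W;U)+J(wV;W)\le d\log a+2d\log\Bigl(1+\sqrt{\frac{|b|}{a\rho}}\Bigr).
\]
This is \eqref{eq:ent}.

\section{Proof of Lemma \ref{lem:nqlc}}\label{app:nqlc}

Put $\theta=r/L$ and $\theta'=(kr-\theta H(U))/\log q\ge0$. Then
\begin{equation}\label{eq:mac}
r\le\theta H(V),\qquad kr=\theta H(U)+\theta'\log q,\qquad r+kr=\theta H(U+\mu V)+\theta'\log q .
\end{equation}
Fix a small $\epsilon>0$. The typicality parameter below is taken sufficiently small compared with $\epsilon$.

\textbf{Codebook generation:} Let $\ell=\lceil\theta n\rceil$ and $\ell'=\lceil\theta'n\rceil$. A strong word $\mathbf u$ consists of $\ell$ independent copies of $U$ followed by $\ell'$ independent uniform symbols. A weak word $\mathbf v$ consists of $\ell$ independent copies of $V$ followed by $\ell'$ zeros. For $i=1,2$, assign an independent word of the appropriate kind to each of the $\lceil2^{n(R_i-\epsilon)}\rceil$ messages of user $i$. Draw a uniform $(\ell+\ell')\times n$ matrix $\mathbf G$ over $\F_q$. User 3 has an independent uniform codebook of rate $C_3-kr-rJ(V;U)/L-\epsilon$. If this number is not positive for any $\epsilon$, the lemma holds trivially.

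\textbf{Encoding:} User 1 sends $\lambda^{-1}$ times the product of its word with $\mathbf G$. User 2 sends the product of its word with $\mathbf G$. User 3 sends its codeword.

\textbf{Decoding:} Consider the noiseless multiple-access channel $(\mathbf u,\mathbf v)\mapsto\mathbf u+\mu\mathbf v$. By \eqref{eq:mac}, the two rates satisfy its three random coding conditions strictly \cite[Ch.~4]{EK}. So, with probability tending to one, the transmitted pair of words is jointly typical, and no other message pair has jointly typical words with the same value of $\mathbf u+\mu\mathbf v$. Similarly, no other message of user 1 has the transmitted word.

Decoder 2 looks for a message pair whose words are jointly typical and leave a typical noise vector. If a pair has a different value of $\mathbf u+\mu\mathbf v$, then its residual is uniform on $\F_q^n$ over the choice of $\mathbf G$. It is therefore typical with probability at most $2^{-n(C_2-\epsilon/2)}$. The union bound tends to zero because $R_1+R_2\le C_2$. The same argument applies to decoder 1, because $R_1\le C_1$.

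With probability tending to one, $\mathbf u+\mathbf v$ lies in a fixed set $\mathsf T$ with
\[
\tfrac1n\log|\mathsf T|\le\theta H(U+V)+\theta'\log q+\epsilon/4=kr+rJ(V;U)/L+\epsilon/4 .
\]
Decoder 3 looks for a codeword $\mathbf x_3$ such that $\mathbf Y_3-\mathbf x_3-\mathbf t\mathbf G$ is a typical noise vector for some $\mathbf t\in\mathsf T$. A wrong codeword is uniform and independent of $(\mathbf Y_3,\mathbf G)$. It passes the test with probability at most $|\mathsf T|2^{-n(C_3-\epsilon/4)}$, and the union bound again tends to zero. Letting $\epsilon\to0$ proves the lemma.

\section{Proof of Lemma \ref{lem:up}}\label{app:up}

Put $\tau=2^{hr}$. If $\tau=1$, apply Lemma \ref{lem:nqlc} with $U=0$ and $V$ a uniform bit. It gives $\Delta\le r=\Phi$.

Let $\tau>1$. By Definition \ref{def:h}, no integers with $|a|<\tau$ and $|b|<\tau^k$ satisfy $b\equiv\mu a\not\equiv0$. Taking $a=1$ shows that $\tau^k<q/2$. Suppose that the integer variables $V$ and $U$ have supports of diameters less than $\tau$ and $\tau^k$, respectively. Then $U+\mu V$ modulo $q$ determines $V$, so $L=H(V)$.

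Take $V$ uniform on $\{0,\dots,m\}$, where $m=\lceil\tau\rceil-1$. Then
\[
L=\log(m+1)\ge\max(1,\log\tau)\ge(1+\log\tau)/2 .
\]
If $\tau^{k-1}\le8$, let $U$ have the same distribution as $V$. Then $H(U)\le kL$ and $J(V;U)\le1$. Lemma \ref{lem:nqlc} gives $\Delta\le2r/(1+\log\tau)\le128\Phi$.

If $\tau^{k-1}>8$, put $M=\lfloor\tau^k/2\rfloor$, so that $M\ge\tau^k/3>m$. Let
\[
f(x)=\max(M-|x|,0),\qquad S=\sum_{x\in\mathbb Z}f(x)^2\ge\tfrac23M^3,\qquad P_U(x)=f(x)^2/S .
\]
The support of $U$ has $2M-1\le\tau^k$ points, so $H(U)\le kL$. Reduction modulo $q$ can only decrease $I(V;U+V)$, so we bound this quantity over the integers.

Let $\tilde f(x)=\max(M+m-|x|,0)$ and $Q=\tilde f^2/S$, and let $\bar Q$ be $Q$ normalized to total mass one. For $0\le j\le m$, let $P_j(x)=P_U(x-j)$. We have $0\le\tilde f(x)-f(x-j)\le2m$. Hence $(P_j-Q)^2/Q\le16m^2/S$ on the support of $Q$, which has at most $4M$ points. Using $\ln t\le t-1$ twice, we obtain, in nats,
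\[
D(P_j\|\bar Q)\le\sum_x\Bigl(P_j\ln\frac{P_j}Q-P_j+Q\Bigr)\le\sum_x\frac{(P_j-Q)^2}Q\le\frac{96m^2}{M^2}.
\]
Since $I(V;U+V)\le\max_jD(P_j\|\bar Q)$, it follows that $J(V;U)\le1251\,\tau^{-2(k-1)}$ bits. Lemma \ref{lem:nqlc} gives $\Delta\le2502\,\Phi$.

\section{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}

The upper bound uses a rare input that produces an otherwise impossible output, as in coding for capacity per unit cost \cite{Verdu}. Let $V$ and $U$ take values in $\{0,1\}$, with
\[
\Pr(V=1)=\epsilon=1/k,\qquad \Pr(U=1)=\eta=1/\log k .
\]
Since $\mu\notin\{0,1\}$, the event $U+\mu V=\mu$ implies $V=1$. This event has probability at least $\epsilon(1-\eta)$. Hence
\[
L\ge\epsilon(1-\eta)\log(1/\epsilon)=(\log k-1)/k,
\]
and $H(U)\le1\le kL$. Let $Q$ give mass $\epsilon$ to the point $2$ and agree with $(1-\epsilon)P_U$ on $\{0,1\}$. Then
\[
J(V;U)\le(1-\epsilon)D(P_U\|Q)+\epsilon D(P_{U+1}\|Q)\le\log\frac1{1-\epsilon}+\epsilon\log\frac1\eta+\epsilon\eta\log\frac1\epsilon\le\frac{3+\log\log k}k .
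\]
Lemma \ref{lem:nqlc} gives the upper bound.

For the lower bound, take $U,V$ as in the proof of Theorem \ref{thm:gen}, and put $\delta=J(V;U)$. Write $\mu\equiv\pm c$ with $1\le c<q/2$, and let $t=\lceil2ck\rceil$. The increments $J(V;V^{\otimes s})$ are nonincreasing in $s$, so
\[
J(V;V^{\otimes t})\le H(V^{\otimes t})/t\le H(U)/t+\delta .
\]
The triangle inequality through $V^{\otimes ct}$, together with (J1) and (J3), gives
\[
nr+o(n)=J(\mu V;U)\le ct\delta+cJ(V;V^{\otimes t})\le c(t+1)\delta+nr/2+o(n).
\]
Since $t+1\le4ck$ and $\delta\le n\Delta+o(n)$, we conclude that $\Delta\ge r/(8c^2k)\ge r/(2q^2k)$.

\end{document}
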